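\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\scal}[2]{\left\langle {#1},{#2} \right\rangle}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\RP}{\mathbb{R}_+}
\newcommand{\RPP}{\mathbb{R}_{++}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

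\begin{document}

\title{\bfseries Exact rates for computing the resolvent of the sum of operators under a one-sided Lipschitz condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dao and Phan compute the resolvent of the sum of two weakly monotone operators $A$ and $B$ by a splitting method that converges linearly when $A$ is Lipschitz continuous. We determine what happens when $A$ is everywhere defined and only one-sided Lipschitz. After $n$ iterations, the error is at most $\exp(-(c-o(1))n^{1/3})$ with a constant stepsize and at most $\exp(-(c'-o(1))n^{1/2})$ with suitable decreasing stepsizes, where $c$ and $c'$ are explicit. In infinite-dimensional Hilbert spaces, the bounds for the best Peaceman--Rachford parameters are optimal, constants included, among deterministic methods that use $n$ resolvents of $B$ with, respectively, the same or arbitrary stepsizes. This remains true if any prescribed number of queries to $A$ is free. For the constant-stepsize iteration, the exponent $1/3$ already occurs in the plane, with $A+B$ a multiple of the identity.
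\end{abstract}

{\small
\noindent{\bfseries AMS Subject Classifications:}
Primary: 47H05, 65K15; Secondary: 49M27, 68Q25.

\noindent{\bfseries Keywords:}
Linear convergence,
lower complexity bound,
one-sided Lipschitz condition,
operator splitting,
Peaceman--Rachford algorithm,
resolvent.
}

\section{Introduction}

This paper asks \emph{how much regularity is needed to compute the resolvent of a sum at a linear rate} when the two operators are handled separately. Let $A$ and $B$ be maximally $\alpha$- and $\beta$-monotone on a real Hilbert space $X$, let $\omega>0$, and suppose that $\mu:=\alpha+\beta+1/\omega>0$. Dao and Phan \cite[Theorem~3.2]{DP} approximate $p=J_{\omega(A+B)}(r)$, when it exists, by a relaxed Peaceman--Rachford iteration, and they prove linear convergence if $A$ is Lipschitz continuous. Their framework, in which monotonicity constants can have either sign, suggests a weaker hypothesis, namely that $-A$ be weakly monotone. We thus consider operators $A\colon X\to X$ such that, for some $L>0$,
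\begin{equation}
\label{e:osl}
\forall x,y\in X,\quad \alpha\|x-y\|^2\leq\scal{x-y}{Ax-Ay}\leq(\alpha+L)\|x-y\|^2.
\end{equation}
The second inequality is the \emph{one-sided Lipschitz condition}. For gradients, \eqref{e:osl} implies Lipschitz continuity \cite[Theorem~18.15]{BC17}. Moreover, \eqref{e:osl} holds for some $L$ whenever $A$ and $B$ are single-valued on $X$ and $A+B$ is Lipschitz continuous. This case is natural because $p$ depends only on the sum.

Other splitting methods for this problem are given in \cite{AC19,ACT21}. Linear convergence for a strongly monotone and Lipschitz continuous operator goes back to Lions and Mercier \cite{LM79}, and Giselsson \cite{Gis17} found the tight contraction factor. Further cases were treated in \cite{MV19,RTBG20} and recently in \cite{BR26,BRT26}. These results assume Lipschitz continuity or cocoercivity. Without such assumptions, the general estimates for strongly convex problems in \cite{DY17} are polynomial. Lower bounds valid for whole classes of methods are known, for instance, for linear equations \cite{Nem92}, for sums of convex functions with proximal oracles \cite{WS16}, and for smooth saddle point problems \cite{ZHZ22}. We are not aware of sharp rates for resolvent splitting under \eqref{e:osl}.

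\emph{Our aim is to find the best possible asymptotic rate under \eqref{e:osl}, with its exact constant.} Let $y_n$ be the approximation obtained from $n$ resolvents of $B$. For deterministic methods in infinite dimensions, the best guarantee is
\begin{equation}
\label{e:intro}
\ln\frac{1}{\|y_n-p\|}\sim
\begin{cases}
\left(\dfrac{6\mu\xi n}{L^2}\right)^{1/3} &\text{with a fixed stepsize $\delta$ for $B$, where $\xi:=\dfrac1\delta+\beta>0$},\\[3mm]
\left(\dfrac{2\mu n}{L}\right)^{1/2} &\text{with arbitrary stepsizes.}
\end{cases}
\end{equation}
In particular, no such method converges linearly on the whole class. The first rate is attained by the iteration of \cite{DP} itself, so neither memory, nor nonlinear updates, nor a prescribed number of extra queries to $A$ can improve its leading constant. The second is attained by the same iteration with stepsizes $1/\sqrt{2\mu Ln}$. Both are instances of one result that covers every nonincreasing, nonsummable sequence of stepsizes.

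Section~\ref{s:prep} collects two facts about condition \eqref{e:osl}. The upper and lower bounds are proved in Section~\ref{s:main}. Section~\ref{s:appl} treats Lipschitz continuous sums and normal cones.

\section{Preparation}
\label{s:prep}

We write $\NN:=\{0,1,\dots\}$, $\RP:=[0,+\infty[$, and $\RPP:=\left]0,+\infty\right[$. The \emph{resolvent} of an operator $B$ is $J_B:=(\Id+B)^{-1}$, and $B$ is \emph{maximally $\beta$-monotone} if $B-\beta\Id$ is maximally monotone. A complex Hilbert space is regarded as a real one by taking the real part of its inner product. The notation $a_n\sim b_n$ means that $a_n/b_n\to1$.

The data $\alpha,\beta\in\RR$, $\omega,L\in\RPP$, and $r\in X$ are fixed from now on, with
\begin{equation}
\mu:=\alpha+\beta+1/\omega>0.
\end{equation}
We denote by $\cP$ the set of pairs $(A,B)$ such that $A\colon X\to X$ satisfies \eqref{e:osl} and $B\colon X\rightrightarrows X$ is maximally $\beta$-monotone.

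Condition \eqref{e:osl} bounds the strain of the vector field $A$ but not its rotation. In finite dimensions, it is classical that the rotation can then grow logarithmically and no faster; see John \cite{Joh61} and Reimann \cite{Rei76}. We need a dimension-free estimate with the sharp constant, which we reduce to the plane.

\begin{lemma}[log-Lipschitz estimate]
\label{l:log}
Let $A\colon X\to X$ satisfy \eqref{e:osl} and let $p\in X$. Then there exist $\delta,M\in\RPP$ such that
\begin{equation}
\|Ax-Ap\|\leq\Big(L\ln\frac{1}{\|x-p\|}+M\Big)\|x-p\|\quad\text{whenever}\quad 0<\|x-p\|\leq\delta.
\end{equation}
\end{lemma}
\begin{proof}
Set $c:=L/2$ and $Fh:=A(p+h)-Ap-(\alpha+c)h$. Then $F0=0$ and
\begin{equation}
\label{e:strain}
\forall h,h'\in X,\quad|\scal{h-h'}{Fh-Fh'}|\leq c\|h-h'\|^2.
\end{equation}
An everywhere defined monotone operator is locally bounded \cite{Roc69}. Hence $F$ is locally bounded, and $\|F\|\leq M_0$ on some closed ball of radius $\delta$ about $0$. Let $0<\|h\|\leq\delta$. If $Fh\in\RR h$, then $\|Fh\|\leq c\|h\|$. Otherwise, identify the plane $\Pi$ spanned by $h$ and $Fh$ with $\CC$, and let $G:=P_\Pi\circ F|_\Pi$, where $P_\Pi$ is the orthogonal projector. Then $G$ satisfies \eqref{e:strain} on $\Pi$ and $Gh=Fh$.

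The map $G$ is continuous. Indeed, if $z_k\to z$ and $Gz_k\to g$, then \eqref{e:strain} gives $|\scal{z-z'}{g-Gz}|\leq2c|z-z'|^2$ for all $z'\in\Pi$. Thus $g=Gz$, and local boundedness yields the claim.

Write $G(se^{\ii\phi})=(u+\ii v)e^{\ii\phi}$ with real $u$ and $v$, and set $\Omega(s):=\frac{1}{2\pi s}\int_0^{2\pi}v(s,\phi)\,d\phi$. If $G$ is smooth, then the symmetric part of its derivative has norm at most $c$. Its off-diagonal entry in the polar frame therefore satisfies
\begin{equation}
\tfrac12\big|\partial_sv-v/s+\partial_\phi u/s\big|\leq c.
\end{equation}
Averaging over $\phi$ gives $|s\Omega'(s)|\leq L$, whence
\begin{equation}
\label{e:Omega}
|\Omega(s)-\Omega(\delta)|\leq L\ln(\delta/s)\quad\text{for }0<s\leq\delta.
\end{equation}
Mollification preserves \eqref{e:strain}, so \eqref{e:Omega} holds for continuous $G$ as well.

Next, $G0=0$ and \eqref{e:strain} imply $|u|\leq cs$. For two points of the circle of radius $s$ whose arguments differ by $\Delta$, inequality \eqref{e:strain} reads
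\begin{equation}
\big|(u_1+u_2)(1-\cos\Delta)+(v_1-v_2)\sin\Delta\big|\leq2cs(1-\cos\Delta).
\end{equation}
Thus $|v_1-v_2|\leq4cs$ when $|\Delta|\leq\pi/2$, and $v$ oscillates by at most $8cs$ on the circle. With $s=\|h\|$, we obtain
$\|Fh\|\leq s\big(9c+M_0/\delta+L\ln(\delta/s)\big)$, which proves the lemma.
\end{proof}

Let $(A,B)\in\cP$. By Lemma~\ref{l:log}, $A$ is continuous, so $A-\alpha\Id$ and $A+B-(\alpha+\beta)\Id$ are maximally monotone \cite[Corollaries~20.28 and~25.5]{BC17}. By Minty's theorem, $p:=J_{\omega(A+B)}(r)$ is a well-defined point. No range condition on $r$ is needed.

All our examples are built from operators of the following form.

\begin{lemma}[radial operators]
\label{l:radial}
Let $Y$ be a complex Hilbert space. Let $c=a+\ii b\colon\RPP\to\CC$ be continuous, continuously differentiable outside a finite set, and such that $sc(s)\to0$ as $s\downarrow0$. Define $Sx:=c(\|x\|)x$ and $S0:=0$. Suppose that, for $s$ outside that finite set,
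\begin{equation}
\label{e:radial}
\lambda_1\leq a(s)+sa'(s)h_1^2+sb'(s)h_1h_2\leq\lambda_2\quad\text{whenever}\quad h_1^2+h_2^2\leq1.
\end{equation}
Then $\lambda_1\|x-y\|^2\leq\scal{x-y}{Sx-Sy}\leq\lambda_2\|x-y\|^2$ for all $x,y\in Y$.
\end{lemma}
\begin{proof}
Let $h$ be a unit vector. The function $t\mapsto\scal{h}{S(y+th)}$ is continuous. Except at finitely many $t$, its derivative is the expression in \eqref{e:radial}, with $z=y+th$, $s=\|z\|$, $h_1=\scal{h}{z}/s$, and $h_2=\scal{h}{\ii z}/s$. Now use the mean value theorem.
\end{proof}

\section{Main results}
\label{s:main}

Following \cite{DP}, choose $\sigma,\tau\in\RR$ and $r_A,r_B\in X$ with
\begin{equation}
\label{e:param}
\sigma+\tau=\frac1\omega,\quad r_A+r_B=\frac r\omega,\quad\alpha+\sigma>0,\quad\beta+\tau\geq0,
\end{equation}
and put $A_\sigma:=A+\sigma\Id-r_A$ and $B_\tau:=B+\tau\Id-r_B$. Then $p$ is the unique zero of $A_\sigma+B_\tau$. Given $\kappa\in\left]0,1\right]$, stepsizes $\gamma_n\in\RPP$, and $y_0\in X$, define for $n\geq1$
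\begin{subequations}
\label{e:alg}
\begin{align}
z_n&:=J_{\gamma_nB_\tau}\big(y_{n-1}-\gamma_nA_\sigma y_{n-1}\big),\\
y_n&:=J_{\gamma_nA_\sigma}\big(y_{n-1}+\gamma_nA_\sigma y_{n-1}+2\kappa(z_n-y_{n-1})\big).
\end{align}
\end{subequations}
If $\gamma_n\equiv\gamma$, then $x_n:=y_n+\gamma A_\sigma y_n$ satisfies
\begin{equation}
\label{e:DP}
x_{n+1}=(1-\kappa)x_n+\kappa(2J_{\gamma B_\tau}-\Id)(2J_{\gamma A_\sigma}-\Id)x_n\quad\text{and}\quad y_n=J_{\gamma A_\sigma}x_n.
\end{equation}
This is the iteration of \cite[Theorem~3.2]{DP}. The two further parameters $\theta$ and $q$ used there are removed by the substitution $x\mapsto\theta x-q$, after relabeling the other parameters. Variable stepsizes of the type in \eqref{e:alg} are standard; see, e.g., \cite{LT19}.

We measure accuracy by $E_n:=\ln(1/\|y_n-p\|)\in\left]-\infty,+\infty\right]$. Its growth will be governed by
\begin{equation}
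\Gamma_\nu(\xi,k):=\frac{2\nu\xi}{\xi^2+L^2k^2}\leq\frac{\nu}{Lk}\qquad(\nu,\xi,k\in\RPP).
\end{equation}
Let $(\Sigma_n)_{n\geq1}$ be nonempty subsets of $\RPP$. A \emph{$\nu$-profile} of $(\Sigma_n)$ is a strictly increasing sequence $(K_n)_{n\in\NN}$ in $\RP$ such that
\begin{equation}
\label{e:profile}
K_n\to+\infty\quad\text{and}\quad K_n-K_{n-1}\sim\sup_{\xi\in\Sigma_n}\Gamma_\nu(\xi,K_n).
\end{equation}
The increments of a profile are bounded. Since $\Gamma_\nu(\cdot,k)$ increases up to its maximum at $\xi=Lk$, one checks directly the following examples, where $\xi\in\RPP$ and $\vartheta\in\left[0,1/2\right[$:
\begin{subequations}
\label{e:examples}
\begin{align}
K_n&=\left(\frac{6\nu\xi n^{1+\vartheta}}{(1+\vartheta)L^2}\right)^{1/3}&&\text{for }\Sigma_n=\{\xi n^\vartheta\}\text{ and for }\Sigma_n=\left]0,\xi n^\vartheta\right],\\
K_n&=\left(\frac{2\nu n}{L}\right)^{1/2}&&\text{for }\Sigma_n=\{\sqrt{2\nu Ln}\}\text{ and for }\Sigma_n=\RPP.
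\end{align}
\end{subequations}

The upper bound applies the contraction estimate of \cite[Theorem~6.3]{Gis17} at each scale, with the local Lipschitz constant provided by Lemma~\ref{l:log}.

\begin{theorem}[upper bound]
\label{t:upper}
Let $(A,B)\in\cP$, suppose that \eqref{e:param} holds, and set $\nu:=\kappa(\alpha+\sigma)$. Let $(\gamma_n)_{n\geq1}$ be nonincreasing and let $(K_n)$ be a $\nu$-profile of the sets $\Sigma_n=\{1/\gamma_n\}$. Then the following hold for \eqref{e:alg}:
\begin{enumerate}
\item $\liminf_{n\to\infty}E_n/K_n\geq1$.
\item If $\gamma_n\equiv\gamma$ and $\overline x:=p+\gamma A_\sigma p$, then
\begin{equation}
\|y_n-p\|\leq\|x_n-\overline x\|\leq\exp\left(-(1-o(1))\Big(\frac{6\nu n}{\gamma L^2}\Big)^{1/3}\right).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Set $h_n:=y_n-p$, $u_n:=A_\sigma y_n-A_\sigma p$, and $s_n^\pm:=h_{n-1}\pm\gamma_nu_{n-1}$. By \eqref{e:osl},
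\begin{equation}
\label{e:hu}
(\alpha+\sigma)\|h_n\|^2\leq\scal{h_n}{u_n}\leq(\alpha+\sigma+L)\|h_n\|^2.
\end{equation}
Since $p=J_{\gamma_nB_\tau}(p-\gamma_nA_\sigma p)$ and $2J_{\gamma_nB_\tau}-\Id$ is nonexpansive, the vector $s_n':=2(z_n-p)-s_n^-$ satisfies $\|s_n'\|\leq\|s_n^-\|$. Furthermore, \eqref{e:alg} gives $h_n+\gamma_nu_n=(1-\kappa)s_n^++\kappa s_n'$. Put $d_n:=\|h_n+\gamma_nu_n\|$ and $\tilde d_n:=\|s_n^+\|$. Then
\begin{equation}
\label{e:descent}
d_n^2\leq\tilde d_n^2-4\kappa\gamma_n\scal{h_{n-1}}{u_{n-1}}\leq\tilde d_n^2-4\nu\gamma_n\|h_{n-1}\|^2.
\end{equation}
Because $\gamma_n\leq\gamma_{n-1}$, we also have $\|h_{n-1}\|\leq\tilde d_n\leq d_{n-1}$ for $n\geq2$.

Hence $(d_n)$ is nonincreasing and $\sum\gamma_n\|h_{n-1}\|^2<+\infty$. On the other hand, $\sum\gamma_n=+\infty$ by \eqref{e:profile}, since $\Gamma_\nu(1/\gamma_n,k)\leq2\nu\gamma_n$. So $h_n\to0$ along a subsequence, and the continuity of $A$ yields $d_n\to0$. If some $h_n$ vanishes, then so do all later $d_n$, and there is nothing to prove.

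Otherwise, let $k_n:=\ln(1/d_n)$ and $\tilde k_n:=\ln(1/\tilde d_n)$. Note that $E_n\to+\infty$. Lemma~\ref{l:log} and \eqref{e:hu} give
\begin{equation}
\frac{\tilde d_n^2}{\|h_{n-1}\|^2}\leq1+2\gamma_n(\alpha+\sigma+L)+\gamma_n^2\big(LE_{n-1}+O(1)\big)^2=(1+o(1))\big(1+\gamma_n^2L^2E_{n-1}^2\big),
\end{equation}
where we used $2\gamma_nLE_{n-1}\leq1+\gamma_n^2L^2E_{n-1}^2$. As $\gamma_n\leq\gamma_1$, it follows that $E_{n-1}-O(\ln E_{n-1})\leq\tilde k_n\leq E_{n-1}$, so $\tilde k_n\sim E_{n-1}$. Inserting these estimates in \eqref{e:descent} and taking logarithms, we obtain
\begin{equation}
k_n\geq\tilde k_n+(1-o(1))\,\Gamma_\nu(1/\gamma_n,\tilde k_n)\quad\text{and}\quad\tilde k_n\geq k_{n-1}.
\end{equation}

Fix $\lambda\in\left]0,1\right[$ and let $n$ be large. If $\tilde k_n\geq K_n$, then $k_n\geq\lambda K_n$. If not, then $k_n\geq k_{n-1}+\lambda(K_n-K_{n-1})$ by \eqref{e:profile}. In both cases,
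\begin{equation}
k_n-\lambda K_n\geq\min\{0,\,k_{n-1}-\lambda K_{n-1}\}.
\end{equation}
Thus $k_n-\lambda K_n$ is bounded below for every such $\lambda$, and $\liminf k_n/K_n\geq1$. Now (i) follows from $E_n\geq k_n$, and (ii) follows from $d_n=\|x_n-\overline x\|$ and \eqref{e:examples}.
\end{proof}

To show that this bound cannot be improved, we specify the competing methods. Let $z\in X$ and $\xi\in\RPP$.
\begin{itemize}[nosep]
\item A \emph{query to $A$} returns $Az$ or $(A+(\xi-\alpha)\Id)^{-1}z$, as the method chooses.
\item A \emph{query to $B$ with parameter $\xi$} returns $(B+(\xi-\beta)\Id)^{-1}z$.
\end{itemize}
In particular, computing $J_{\delta B}$ at a point is a query with parameter $1/\delta+\beta$, and computing $J_{\gamma B_\tau}$ is a query with parameter $1/\gamma+\tau+\beta$.

A \emph{deterministic method with parameters in $(\Sigma_n)$} works in rounds $n=1,2,\dots$. In round $n$, it makes $Q_n$ queries to $A$, one query to $B$ with a parameter $\xi_n\in\Sigma_n$, and $Q_n$ more queries to $A$. It then outputs a point $y_n$. The integers $Q_n$ are fixed in advance but can grow arbitrarily fast. Every query, including its type and its parameter, and every output is an arbitrary function of the earlier answers. These functions may depend on $\alpha,\beta,\omega,L$, and $r$. Iteration \eqref{e:alg} is such a method.

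The lower bound is assembled from linear problems. Let $Y$ be a separable complex Hilbert space and let $D\colon Y\rightrightarrows Y$ be maximally monotone, with a graph that is a real subspace. Given $v\in Y$ and $\xi_1,\xi_2,\ldots\in\RPP$, define
\begin{equation}
\label{e:krylov}
V_0:=\CC v\quad\text{and}\quad V_l:=\operatorname{span}_\CC\big(V_{l-1}\cup(D+\xi_l\Id)^{-1}V_{l-1}\big).
\end{equation}
We say that $D$ \emph{has gain $g$} if, for every $w=m+\ii t$ with $t\geq2m>0$, there exist a unit vector $f\in Y$ and $v\in wf+Df$ with $\|v\|\leq|w|$ such that, for all $l\in\NN$ and all $\xi_1,\dots,\xi_l\in\RPP$,
\begin{equation}
\label{e:gain}
\dist(f,V_l)\geq\tfrac12\exp\big(-g(\xi_1,w)-\dots-g(\xi_l,w)\big).
\end{equation}
The next lemma is a form of the classical M\"untz--Sz\'asz distance formula for exponentials.

\begin{lemma}[a slowly solvable linear problem]
\label{l:block}
Let $Y:=L^2(\RP;\CC)$ and let $Dx:=x'$ on the domain $\{x\in H^1(\RP;\CC)\mid x(0)=0\}$. Then $D$ is maximally monotone and has gain
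\begin{equation}
\label{e:g}
g(\xi,w):=\ln\left|\frac{\xi+w}{\xi-w}\right|=\operatorname{artanh}\frac{2m\xi}{\xi^2+|w|^2}.
\end{equation}
\end{lemma}
\begin{proof}
We have $\scal{x}{Dx}=0$, and $(D+\xi\Id)^{-1}$ is the convolution with $e^{-\xi s}$. So $D$ is maximally monotone. Take $f(s):=2m^{3/2}se^{-ws}$ and $v(s):=2m^{3/2}e^{-ws}$. Then $v=wf+Df$, $\|f\|=1$, $\|v\|=\sqrt2m\leq|w|$, and $\dist(f,\CC v)=1/\sqrt2$.

Let $\mathcal E$ be the complex span of the functions $s^ke^{-\zeta s}$ with $k\in\NN$ and $\Re\zeta>0$, and let $\partial$ denote differentiation on $\mathcal E$. For $\xi\in\RPP$, the operator $\xi-\partial$ is bijective on $\mathcal E$, and
\begin{equation}
\forall x\in\mathcal E,\quad\|\xi x+x'\|^2-\|\xi x-x'\|^2=-2\xi|x(0)|^2\leq0.
\end{equation}
Hence $C:=\prod_{k=1}^l(\xi_k+\partial)(\xi_k-\partial)^{-1}$ is nonexpansive on $\mathcal E$. By induction on $l$, every $x\in V_l$ solves the differential equation $(w+\partial)\prod_{k=1}^l(\xi_k+\partial)x=0$. Therefore $x\in\mathcal E$ and $(w+\partial)Cx=0$, that is, $Cx\in\CC v$. Since $\partial f=-wf+v$ and $\partial v=-wv$, we also have $Cf\in\pi f+\CC v$ with $\pi:=\prod_{k=1}^l(\xi_k-w)/(\xi_k+w)$. Consequently, $\|f-x\|\geq\|Cf-Cx\|\geq|\pi|/\sqrt2$.
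\end{proof}

We can now prove the main result. Its proof places a sequence of these linear problems in orthogonal blocks. In each block, a logarithmic spiral builds up the largest rotation that \eqref{e:osl} allows, and a block is activated only when the previous one is nearly solved. Activating blocks in sequence is inspired by the chains in \cite{CDHS20}. Hiding them by an adaptively chosen isometry is the resisting oracle technique of Nemirovsky and Yudin \cite{NY83,Nem92}.

\begin{theorem}[lower bound]
\label{t:lower}
Suppose that $X$ is infinite-dimensional and that $(K_n)$ is a $\mu$-profile of $(\Sigma_n)$. Then, for every deterministic method with parameters in $(\Sigma_n)$, there exists $(A,B)\in\cP$, with the graph of $B$ a subspace, on which
\begin{equation}
\limsup_{n\to\infty}\frac{E_n}{K_n}\leq1.
\end{equation}
\end{theorem}
\begin{proof}
Adding the constant $r/\omega$ to $A$ only translates queries and answers, so we may assume that $r=0$. Let $Y$, $D$, and $g$ be as in Lemma~\ref{l:block}.

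\medskip\noindent\emph{Step 1: Parameters.} For integers $j\geq3$, set
\begin{subequations}
\begin{gather}
\rho_j:=e^{-j^2},\quad\delta_j:=e^{-j},\quad\eta_j:=\frac Lj,\quad t_j:=(L-2\eta_j)\ln\frac{\delta_j}{2\rho_j},\quad w_j:=\mu+\eta_j+\ii t_j,\\
\varepsilon_j:=\frac{\rho_{j+1}|w_{j+1}|}{\eta_{j+1}},\quad T_j:=\ln\frac{\rho_j}{2\varepsilon_j}.
\end{gather}
\end{subequations}
As $j\to\infty$, we have
\begin{equation}
\label{e:asymp}
t_j\sim Lj^2,\quad\ln(1/\varepsilon_j)\sim j^2,\quad T_j\sim2j.
\end{equation}
The argument of $\operatorname{artanh}$ in \eqref{e:g} is at most $m/|w|$. Hence $g(\xi,w_j)\sim\Gamma_\mu(\xi,j^2)$ uniformly in $\xi$. In particular, uniformly in $n$,
\begin{equation}
\label{e:gainbound}
\sup_{\xi\in\Sigma_n}g(\xi,w_j)\leq(1+o(1))\sup_{\xi\in\Sigma_n}\Gamma_\mu(\xi,j^2)\quad\text{as }j\to\infty.
\end{equation}
Fix $j_0\geq3$ such that $K_0\leq j_0^2$, $K_n-K_{n-1}\leq j_0$ for all $n$, and $t_j\geq2(\mu+\eta_j)$ and $T_j>0$ for all $j\geq j_0$. For $j\geq j_0$, take the vectors $f$ and $v$ associated with $w_j$ in \eqref{e:gain} and multiply them by $\rho_j$. This gives $p_j,v_j\in Y$ with
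\begin{equation}
\label{e:pj}
\|p_j\|=\rho_j>\varepsilon_j,\quad v_j\in w_jp_j+Dp_j,\quad\|v_j\|\leq\rho_j|w_j|.
\end{equation}

\medskip\noindent\emph{Step 2: A model problem.} Define $S_jx:=c_j(\|x\|)x$ on $Y$, where $c_j:=a_j+\ii b_j$ and
\begin{equation}
\begin{array}{c|c|c}
s&a_j(s)&b_j(s)\\\hline
{[0,\rho_j]}&\eta_j&t_j\\
{[\rho_j,2\rho_j]}&L-\eta_j-(L-2\eta_j)\rho_j/s&t_j\\
{[2\rho_j,\delta_j]}&L/2&(L-2\eta_j)\ln(\delta_j/s)\\
{[\delta_j,+\infty[}&L/2&0
\end{array}
\end{equation}
The function $c_j$ is continuous. On the second interval, $\eta_j\leq a_j\leq a_j+sa_j'=L-\eta_j$. On the third, $|sb_j'h_1h_2|\leq L/2-\eta_j$ whenever $h_1^2+h_2^2\leq1$. So Lemma~\ref{l:radial} yields
\begin{equation}
\label{e:Sj}
\eta_j\|x-y\|^2\leq\scal{x-y}{S_jx-S_jy}\leq(L-\eta_j)\|x-y\|^2.
\end{equation}
Also, $\|S_jx\|\leq L\|x\|+L\delta_j$.

Let $H$ be the Hilbert direct sum of copies of $Y$ indexed by $j\geq j_0$. For $x=(x_j)\in H$, set
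\begin{equation}
\psi_{j_0}(x):=1,\quad\psi_{j+1}(x):=\max\Big\{0,\,1-\frac{\|x_j-p_j\|}{\varepsilon_j}\Big\},\quad(\hat Ax)_j:=S_jx_j-\psi_j(x)v_j.
\end{equation}
Since $(\delta_j)$ and $(\|v_j\|)$ are square summable, $\hat A$ maps $H$ into $H$. Let $x,y\in H$ and $h:=x-y$. As $\|v_{j+1}\|\leq\eta_{j+1}\varepsilon_j$ and $(\eta_j)$ is decreasing,
\begin{equation}
\sum_{j\geq j_0}\big|\scal{h_j}{(\psi_j(x)-\psi_j(y))v_j}\big|\leq\sum_{j\geq j_0}\eta_{j+1}\|h_j\|\|h_{j+1}\|\leq\sum_{j\geq j_0}\eta_j\|h_j\|^2.
\end{equation}
Together with \eqref{e:Sj}, this gives $0\leq\scal{x-y}{\hat Ax-\hat Ay}\leq L\|x-y\|^2$. By Lemma~\ref{l:log}, $\hat A$ is continuous, hence maximally monotone.

Let $\hat B$ act as $D$ on every block. It is maximally monotone, and its resolvents act blockwise. The point $\hat p:=(p_j)$ satisfies $\psi_j(\hat p)=1$ and $\mu p_j+S_jp_j=w_jp_j$ for all $j$. By \eqref{e:pj},
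\begin{equation}
\label{e:phat}
0\in\mu\hat p+\hat A\hat p+\hat B\hat p.
\end{equation}

\medskip\noindent\emph{Step 3: Queries to $\hat A$ make no progress.} Call $(j,V)$ a \emph{state} if $j\geq j_0$ and $V$ is a complex subspace of $Y$ with $v_j\in V$ and $\dist(p_j,V)\geq\varepsilon_j$. Put
\begin{equation}
Z(j,V):=\{x\in H\mid x_j\in V\text{ and }x_k=0\text{ for all }k>j\}.
\end{equation}
We claim that $\hat A$ and $(\hat A+\xi\Id)^{-1}$, for $\xi\in\RPP$, map $Z(j,V)$ into itself.

If $x\in Z(j,V)$, then $\psi_k(x)=0$ for all $k>j$, and thus $\hat Ax\in Z(j,V)$. Next, suppose that $z=\hat Ax+\xi x\in Z(j,V)$. For each $k$,
\begin{equation}
\big(\xi+c_k(\|x_k\|)\big)x_k=z_k+\psi_k(x)v_k,
\end{equation}
and the complex factor on the left is nonzero. Taking $k=j$ shows that $x_j\in V$. Then $\psi_{j+1}(x)=0$, so $x_{j+1}=0$. Since $\rho_{j+1}>\varepsilon_{j+1}$, this forces $\psi_{j+2}(x)=0$, and so on. The claim follows.

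\medskip\noindent\emph{Step 4: Answering the method.} We maintain the following objects:
\begin{itemize}[nosep]
\item a state $(j,V)$ and a counter $G$, initially $(j_0,\CC v_{j_0})$ and $0$;
\item finite-dimensional real subspaces $F\subseteq Z(j,V)$ and $W\subseteq X$, initially $\{0\}$;
\item a real-linear isometry $U\colon F\to X$ with $U(F)\perp W$.
\end{itemize}
Whenever $F$ is enlarged, we extend $U$ so that its range remains orthogonal to $W$. This is possible because $X$ is infinite-dimensional.

Whenever the method presents a point $z$, as a query or as an output, write $z=U\hat z+z'$ with $\hat z\in F$ and $z'\perp U(F)$, and add $z'$ to $W$. For a query, compute the vector $\hat x$ in the table below, add it to $F$, and return the indicated answer:
\begin{equation}
\label{e:answers}
\begin{array}{c|c|c}
\text{query}&\hat x&\text{answer}\\\hline
\text{value of }A&\hat A\hat z&U\hat x+\alpha z\\
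\text{resolvent of }A&(\hat A+\xi\Id)^{-1}\hat z&U\hat x+z'/\xi\\
\text{resolvent of }B&(\hat B+\xi\Id)^{-1}\hat z&U\hat x+z'/\xi
\end{array}
\end{equation}
By Step~3, queries to $A$ preserve $F\subseteq Z(j,V)$. At the query to $B$ in round $n$, increase $G$ by $g(\xi_n,w_j)$ and update the state as follows.
\begin{itemize}[nosep]
\item If $G<T_j$ and $K_n<j^2$, enlarge $V$ by one step of \eqref{e:krylov} with parameter $\xi_n$. By \eqref{e:gain}, the new subspace satisfies $\dist(p_j,V)\geq\frac12\rho_je^{-G}\geq\varepsilon_j$.
\item Otherwise, set $n_j:=n$, move to $(j+1,\CC v_{j+1})$, and reset $G$ to $0$. This is a state by \eqref{e:gain} with $l=0$, since $T_{j+1}>0$.
\end{itemize}
In both cases, $\hat x$ belongs to the new space $Z(j,V)$. Since $K_n\to+\infty$, every $n_j$ is eventually defined.

Finally, fix a dense sequence of finitely supported vectors in $H$. After the output of round $n$, add to $F$ those of its first $n$ terms that are supported in blocks below the current $j$. The union of all the spaces $F$ is then dense in $H$. So $U$ extends to an isometry $U\colon H\to X$ whose range is orthogonal to every $z'$. Define
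\begin{equation}
A:=\alpha\Id+U\hat AU^*\quad\text{and}\quad B:=\beta\Id+U\hat BU^*.
\end{equation}
The operators $A-\alpha\Id$ and $B-\beta\Id$ are direct sums of copies of $\hat A$ and $\hat B$ on $U(H)$ with the zero operator on $U(H)^\perp$. Hence $(A,B)\in\cP$, and $p=U\hat p$ by \eqref{e:phat}. For each presented point, $U^*z=\hat z$, so \eqref{e:answers} lists the true answers for this pair. Thus we have described the run of the method on $(A,B)$.

Put $n_{j_0-1}:=0$. If $n\geq1$ and $n_{j-1}\leq n<n_j$, then $U^*y_n\in Z(j,V)$ for the state $(j,V)$ at the end of round $n$. Therefore
\begin{equation}
\label{e:far}
\|y_n-p\|\geq\|U^*y_n-\hat p\|\geq\varepsilon_j.
\end{equation}

\medskip\noindent\emph{Step 5: Counting the rounds.} We first check by induction on $n$ that
\begin{equation}
\label{e:Kn}
n_{j-1}<n\leq n_j\quad\Longrightarrow\quad K_{n-1}\leq j^2,\ \text{ and hence }\ K_n\leq j^2+j_0.
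\end{equation}
For $n=1$, this is the choice of $j_0$. For $n>n_{j-1}+1$, it follows from the update rule. For $n=n_{j-1}+1>1$, the induction hypothesis gives $K_{n-1}\leq(j-1)^2+j_0\leq j^2$.

Combining \eqref{e:gainbound}, \eqref{e:Kn}, and \eqref{e:profile}, we obtain, as $j\to\infty$ and uniformly for $n_{j-1}<n\leq n_j$,
\begin{equation}
g(\xi_n,w_j)\leq(1+o(1))\sup_{\xi\in\Sigma_n}\Gamma_\mu(\xi,K_n)=(1+o(1))(K_n-K_{n-1}).
\end{equation}
Fix $\lambda\in\left]0,1\right[$ and let $j$ be large. By the definition of $n_j$, either $K_{n_j}\geq j^2$, or these gains add up to at least $T_j$. In the second case, \eqref{e:asymp} gives $K_{n_j}-K_{n_{j-1}}\geq\lambda(2j-1)$. In both cases,
\begin{equation}
K_{n_j}-\lambda j^2\geq\min\{0,\,K_{n_{j-1}}-\lambda(j-1)^2\}.
\end{equation}
It follows that $\liminf K_{n_j}/j^2\geq1$. For $n_{j-1}\leq n<n_j$, \eqref{e:far} and \eqref{e:asymp} now yield
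\begin{equation}
E_n\leq\ln(1/\varepsilon_j)\leq(1+o(1))K_{n_{j-1}}\leq(1+o(1))K_n,
\end{equation}
and the theorem is proved.
\end{proof}

The two bounds meet when $\kappa=1$ and all the strong monotonicity is assigned to $A_\sigma$.

\begin{corollary}[optimality of the Peaceman--Rachford iteration]
\label{c:opt}
Let $X$ be infinite-dimensional, and let $(\Sigma_n)$, $(\xi_n)$, and $(K_n)$ be given by one of the following:
\begin{enumerate}
\item\label{c:any} $(\xi_n)$ is any nondecreasing sequence in $\RPP$ with $\sum1/\xi_n=+\infty$, $\Sigma_n=\{\xi_n\}$, $K_0=0$, and $K_n>K_{n-1}$ is the solution of $K_n-K_{n-1}=\Gamma_\mu(\xi_n,K_n)$.
\item\label{c:bounded} $\xi_n=\xi n^\vartheta$ with $\xi\in\RPP$ and $\vartheta\in\left[0,1/2\right[$, $\Sigma_n=\left]0,\xi_n\right]$, and $K_n=\big(\frac{6\mu\xi}{(1+\vartheta)L^2}\,n^{1+\vartheta}\big)^{1/3}$.
\item\label{c:free} $\xi_n=\sqrt{2\mu Ln}$, $\Sigma_n=\RPP$, and $K_n=\sqrt{2\mu n/L}$.
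\end{enumerate}
Then \eqref{e:alg} with $\kappa=1$, $\tau=-\beta$, and $\gamma_n=1/\xi_n$ has parameters in $(\Sigma_n)$ and satisfies $\liminf E_n/K_n\geq1$ on every pair in $\cP$. Conversely, every deterministic method with parameters in $(\Sigma_n)$ satisfies $\limsup E_n/K_n\leq1$ on some pair in $\cP$.
\end{corollary}
\begin{proof}
With these choices, $\nu=\alpha+\sigma=\mu$, and the $n$th query to $B$ has parameter $\xi_n$. In case \ref{c:any}, $K_n$ is well defined because $\Gamma_\mu(\xi_n,\cdot)$ is positive and decreasing. If $(K_n)$ were bounded, its increments would be at least a constant times $1/\xi_n$, which is impossible. So $(K_n)$ is a $\mu$-profile. In the other cases, $(K_n)$ is a $\mu$-profile of both $(\Sigma_n)$ and $(\{\xi_n\})$ by \eqref{e:examples}. Apply Theorems~\ref{t:upper} and~\ref{t:lower}.
\end{proof}

\begin{remark}
We add a few comments on the scope of these results.
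\begin{enumerate}
\item Cases \ref{c:bounded} with $\vartheta=0$ and \ref{c:free} give \eqref{e:intro}. The numbers of resolvents of $B$ needed for accuracy $\varepsilon$ are thus, asymptotically as $\varepsilon\downarrow0$,
\begin{equation}
\frac{L^2}{6\mu\xi}\ln^3\frac1\varepsilon\quad\text{and}\quad\frac{L}{2\mu}\ln^2\frac1\varepsilon.
\end{equation}
\item The pair in Theorem~\ref{t:lower} depends on the method but not on $n$. Thus linear convergence fails on a single instance, even if the rate is allowed to depend on the instance.
\item If $\alpha=\beta=0$ and $B$ is accessed only through $J_B$, as in \cite[Proposition~3.4]{DP}, then $\Sigma_n=\{1\}$ and the optimal rate is $E_n\sim(6n/(\omega L^2))^{1/3}$.
\item The $o(1)$ terms in Theorem~\ref{t:upper} depend on the instance and on the starting point. Theorem~\ref{t:lower} makes no claim about randomized methods or about spaces of fixed finite dimension.
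\end{enumerate}
\end{remark}

\section{Applications}
\label{s:appl}

We conclude with two special situations in which one might still expect linear convergence. In the first, the sum $A+B$ is Lipschitz continuous. The following planar example shows that this hypothesis cannot replace the Lipschitz continuity of $A$ in \cite[Theorem~3.2(iii)]{DP}, however the parameters of that theorem are chosen.

\begin{proposition}[a sum that is a multiple of the identity]
\label{p:plane}
Let $X=\CC$ and $r=0$. Write $\Lambda(z):=\ln(1/|z|)$, define $Sz:=\ii L\Lambda(z)z$ and $S0:=0$, and set
\begin{equation}
A:=(\alpha+L/2)\Id+S\quad\text{and}\quad B:=(\beta+L/2)\Id-S.
\end{equation}
Then $(A,B)\in\cP$, $A+B=(\alpha+\beta+L)\Id$, and $p=0$. Run \eqref{e:alg} with any parameters satisfying \eqref{e:param}, any $\kappa\in\left]0,1\right]$, and any constant stepsize $\gamma\in\RPP$. Then either $y_n=0$ for some $n$, or
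\begin{equation}
\label{e:plane}
E_n\sim\left(\frac{6\kappa(\mu+L)n}{\gamma L^2}\right)^{1/3}.
\end{equation}
The second alternative holds for all sufficiently small $y_0\neq0$.
\end{proposition}
\begin{proof}
By Lemma~\ref{l:radial}, $|\scal{z-z'}{Sz-Sz'}|\leq\frac L2|z-z'|^2$. Hence $A$ satisfies \eqref{e:osl}, and $B$ is continuous and $\beta$-monotone. So $(A,B)\in\cP$.

The constants $r_A$ and $r_B=-r_A$ cancel in \eqref{e:alg}, and we may take them to be $0$. Put $\nu_A:=\alpha+\sigma+L/2$ and $\nu_B:=\beta+\tau+L/2$, so that $\nu_A+\nu_B=\mu+L$. Abbreviate $x:=x_{n-1}$, $y:=y_{n-1}$, $z:=z_n$, and $x_+:=x_n=x+2\kappa(z-y)$. We have $\scal{y}{x}=(1+\gamma\nu_A)|y|^2$ and $\scal{z}{2y-x}=(1+\gamma\nu_B)|z|^2$, whence
\begin{equation}
\label{e:exact}
|x_+|^2=|x|^2-4\kappa\big(\gamma\nu_A|y|^2+\gamma\nu_B|z|^2+(1-\kappa)|z-y|^2\big).
\end{equation}
For small $y\neq0$, the point $z$ is nonzero and is determined by
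\begin{equation}
\big(1+\gamma\nu_B-\ii\gamma L\Lambda(z)\big)z=\big(1-\gamma\nu_A-\ii\gamma L\Lambda(y)\big)y.
\end{equation}
Let $y\to0$. Then $z\to0$, and taking logarithms of the moduli shows that $\Lambda(z)\sim\Lambda(y)$. Therefore $z/y\to1$. In addition, $|x|\sim\gamma L\Lambda(y)|y|$, so $\Lambda(x)\sim\Lambda(y)$. Now \eqref{e:exact} gives
\begin{equation}
\label{e:ratio}
\frac{|x_+|^2}{|x|^2}=1-(1+o(1))\frac{4\kappa(\mu+L)}{\gamma L^2\Lambda(x)^2},\quad\text{and thus}\quad\Lambda(x_+)^3-\Lambda(x)^3\to\frac{6\kappa(\mu+L)}{\gamma L^2}.
\end{equation}
By Theorem~\ref{t:upper}, $y_n\to0$. If no $y_n$ vanishes, summing \eqref{e:ratio} yields \eqref{e:plane}. Finally, $(|x_n|)$ is nonincreasing, and \eqref{e:ratio} shows that $x_+\neq0$ whenever $x\neq0$ is small. This proves the last assertion.
\end{proof}

Unlike Theorem~\ref{t:lower}, Proposition~\ref{p:plane} concerns only iteration \eqref{e:DP}. When $A+B$ is Lipschitz continuous and the values of both operators are available, small forward steps on $A+B+(\Id-r)/\omega$ do converge linearly.

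In the second situation, $B$ is the normal cone $N_C$ of a closed convex set $C$. Its resolvents all equal the projector $P_C$, so restrictions on the stepsizes for $B$ play no role. The second rate in \eqref{e:intro} remains optimal, even for subspaces.

\begin{corollary}[number of projections]
\label{c:proj}
Let $X$ be infinite-dimensional and let $\beta=0$. For every deterministic method, with arbitrary parameters, there exist $A$ satisfying \eqref{e:osl} and a closed subspace $C$ of $X$ such that, on the pair $(A,N_C)$,
\begin{equation}
\limsup_{n\to\infty}\frac{E_n}{\sqrt{2\mu n/L}}\leq1.
\end{equation}
This bound is attained by the iteration in Corollary~\ref{c:opt}\ref{c:free}.
\end{corollary}
\begin{proof}
Let $Y:=\ell^2(\NN;\CC)$, let $C_0:=\{x\in Y\mid\Im x_k=\Re x_{k+1}\text{ for all }k\}$, and let $D:=N_{C_0}$. Thus $Dx=C_0^\perp$ for $x\in C_0$, where
\begin{equation}
C_0^\perp=\{x\in Y\mid\Re x_0=0\text{ and }\Im x_k+\Re x_{k+1}=0\text{ for all }k\}.
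\end{equation}
We show that $D$ has gain $g(\xi,w):=m/t$. The number $\zeta:=(m-|w|)/t$ satisfies
\begin{equation}
t+2m\zeta-t\zeta^2=0\quad\text{and}\quad1>|\zeta|=e^{-\operatorname{arsinh}(m/t)}\geq e^{-m/t}.
\end{equation}
Let $f_k:=c\,\zeta^k(1+\ii\zeta)$, with $c>0$ chosen so that $\|f\|=1$, and let $v:=(\Re(wf_0),0,0,\dots)$. Then $f\in C_0$ and $\|v\|\leq|w|$. Moreover,
\begin{equation}
\Im(wf_k)+\Re(wf_{k+1})=c\,\zeta^k(t+2m\zeta-t\zeta^2)=0,
\end{equation}
so $v\in wf+Df$. The projector $P_{C_0}$ replaces $\Im x_k$ and $\Re x_{k+1}$ by their mean. Hence the vectors of $V_l$ are supported in $\{0,\dots,l\}$, and
\begin{equation}
\dist(f,V_l)\geq|\zeta|^{l+1}\geq\tfrac12e^{-lm/t}.
\end{equation}

The proof of Theorem~\ref{t:lower} uses $D$ only through \eqref{e:gain} and \eqref{e:gainbound}. For $\Sigma_n=\RPP$, the latter holds here too, because
\begin{equation}
g(\xi,w_j)\sim\frac{\mu}{Lj^2}=\sup_{\xi'\in\RPP}\Gamma_\mu(\xi',j^2).
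\end{equation}
That proof therefore applies with $K_n=\sqrt{2\mu n/L}$. The resulting operator $B$ is the normal cone of the closed subspace $C:=\{x\in X\mid(U^*x)_j\in C_0\text{ for all }j\}$.
\end{proof}

\end{document}
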